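# Current-mode droop control of boost and voltage source converters: Exact regulation with large-signal stability in passive dc networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** PID passivity-based controllers give large-signal guarantees for power converters, but they miss their references when the load is unknown. We show that exact regulation and global stability can be obtained together, with a saturated input and one integrator per converter. We study averaged bilinear models with constant sources. They may be coupled by any linear passive network that has a feasible power flow and no undamped mode when its terminals are short-circuited. There are four results. First, a decentralized current-mode controller drives each boost converter, from every initial state, exactly to its voltage reference or droop curve. For a converter that delivers power, the only gain condition is $LK_I<K_P+R$. One that absorbs power needs a second local bound. Second, for a voltage-regulating converter that delivers power, this condition is sharp, and its small-signal integrated voltage error approaches the least value compatible with stability under all passive loads. Third, if its steady-state current is kept nonnegative, the classical cascade of an integral voltage loop and a proportional current loop is globally stable whenever it is small-signal stable at every feasible current load. Fourth, under explicit local conditions, the first result extends to multiterminal grids of voltage source converters with stiff ac voltage, known reactance and zero reactive current.

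**Abbreviations:** PBC, passivity-based control; GAS, globally asymptotically stable; VSC, voltage source converter; HVDC, high-voltage direct current.

## 1. Introduction

### 1.1 Motivation

A converter that forms the voltage of a dc grid must hold a prescribed voltage, or a prescribed relation between voltage and power, without knowing the rest of the grid. In practice this is done by an outer voltage integrator that feeds an inner current loop. The steady state is then exact, but stability is checked on a linearization.

The PID-PBC has the opposite strengths. Zonetti, Bergna-Diaz, Ortega and Monshizadeh [1] ask what it really gains over conventional control, and they quantify its costs. It is stable in the large for all positive gains. However, a load error rescales the whole equilibrium by a factor that no gain can change, and convergence is slow when losses are small. A leakage improves both points but leaves a steady-state error. In their HVDC study it is the conventional controller, which has no certificate, that regulates exactly.

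This paper removes that trade-off for dc voltage and droop control of the two converters studied in [1]. We show that a suitable current-mode loop makes the converter passive at its dc terminals, for a storage function that is not quadratic.

### 1.2 Existing literature

Control based on the incremental energy goes back to [2]. Its PI and adaptive versions are in [3], and its extension to HVDC grids is in [4]. These designs need the equilibrium or an estimate of it, and [4] observes that adding a conventional droop loop destroys the passivity argument. The saturation analysis in [1] replaces increments of the saturating map by its Jacobian at the equilibrium. That step is exact only for affine maps, and we do not use it.

Krasovskii passivity [5, 6] removes the need to know the load. In the network result [5] the inductors are lossless and the steady duty ratio is computed from the source voltage. An unknown resistance or source error therefore leaves an offset. The bounded controller of [7] uses load and line data.

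Integral action on the voltage removes these offsets, but its guarantees are weaker. General nonlinear results require a small gain [8]. Current-mode loops are analysed in [9]; see [10] for a criticism of that analysis and for static laws that assume a lossless inductor. The recent paper [11] adds an integrator to a power-shaping controller, proves local stability, and leaves the large-signal question open. Decentralized passivity conditions and designs for linearized converters appear in [12, 13]. HVDC droop is usually studied after discarding the current dynamics [14]. We know of no earlier result that gives exact regulation and global stability for such networks with unknown resistances and sources, bounded inputs and no separation of time scales.

Two ideas are borrowed. We build a storage function by prescribing it on a curve of equilibria and extending it along characteristics. This device is used for rate-type viscoelastic materials [15], relaxation systems [16] and Duhem hysteresis [17]. The necessity of passivity for stability with all passive loads is classical [18], and we include the short argument that we need.

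### 1.3 Contributions

All results concern averaged models with constant sources. The network satisfies Assumption 1, the proposed controller satisfies Assumptions 2 and 3, and the power flow is feasible. Constant-power loads are not covered.

**C1)** We give a saturated, decentralized controller that makes a network of boost converters GAS and enforces each voltage reference or droop curve exactly. The gain condition is $LK_I<K_P+R$, with one more local bound at terminals that absorb power. Only bounds on the converter parameters are needed, and the converter losses may be zero.

**C2)** For voltage regulation at a terminal that delivers power, the gain condition is also necessary when the controller operates in its linear range. We bound the small-signal integrated error of every smooth finite-dimensional controller that is stable with all passive loads. The proposed controller comes arbitrarily close to this bound.

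**C3)** For the classical integral–proportional cascade with nonnegative steady-state current, small-signal stability at all feasible current loads is equivalent to global asymptotic and local exponential stability in all admissible networks.

**C4)** We extend C1 to two-level VSCs with both modulation indices saturated. This requires a stiff ac voltage, a known reactance, zero reactive current, $LK_I<K_P$, and two inequalities on the quadrature loop.

Section 2 gives the model and the controller. Sections 3 to 6 prove C1 to C4. Section 7 evaluates the conditions on the benchmarks of [1], and Section 8 concludes.

**Notation.** A bar denotes an equilibrium value and $\delta$ a variation in a linearized model. A prime denotes the derivative of a function of one variable, and $\zeta^*$ is the conjugate transpose of $\zeta$. The function $\operatorname{sat}_c$ is the projection onto $[-c,c]$.

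## 2. Modelling & preliminary analysis

There are $N$ terminals, and we omit the terminal index when possible. Each is a bidirectional boost converter

$$L\frac{di}{dt}=E-Ri-uv,\qquad j=ui, \tag{1}$$

with $L>0$, $E>0$ and $R\ge0$. Here $i$ is the inductor current, $v$ the dc voltage, $j$ the current injected into the network, and $u$ is one minus the duty ratio.

The output capacitors, lines and loads form the network

$$M\dot z=(\mathcal J-\mathcal R)z+d+B\mathbf j,\qquad \mathbf v=B^\top z. \tag{2}$$

Here $M=M^\top>0$, $\mathcal J=-\mathcal J^\top$, $\mathcal R=\mathcal R^\top\ge0$, and $d$ is constant. The vectors $\mathbf v,\mathbf j\in\mathbb R^N$ collect the terminal voltages and currents.

**Assumption 1.** If $\operatorname{Re}\lambda=0$, the equations $(\lambda M-\mathcal J+\mathcal R)\zeta=B\eta$ and $B^\top\zeta=0$ have only the solution $\zeta=0$, $\eta=0$.

In words, the network has no undamped mode when its terminals are short-circuited. For any complex $\lambda$, the two equations imply

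$$(\operatorname{Re}\lambda)\,\zeta^*M\zeta+\zeta^*\mathcal R\zeta=0 .$$

Since the assumption makes $B$ injective, its conclusion extends to $\operatorname{Re}\lambda\ge0$. The same identity shows that the assumption holds if $B$ is injective and $\ker\mathcal R\cap\ker B^\top=\{0\}$. This includes the case $\mathcal R>0$ of [1]. It also includes ideal terminal capacitors joined by any graph of $RL$ lines.

Each terminal measures its own $i$ and $v$ and applies

$$b=w\big(i-\sigma(\phi)\big),\qquad p=bi,\qquad u=\frac{b}{V(p)},\qquad \dot\phi=u\,\big(V(p)-v\big). \tag{3}$$

The integrator state $\phi$ sets a limited current reference $\sigma(\phi)$. The saturated proportional loop $w$ turns the current error into a bridge voltage command $b$. The function $V$ is the desired power–voltage characteristic, and $V\equiv v_\star$ gives voltage regulation. Two details matter: the modulator divides by the *reference* voltage, and the voltage error is multiplied by $u$.

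**Assumption 2.** The functions $w,\sigma,V:\mathbb R\to\mathbb R$ are smooth, and:

- (a) $w'>0$, $K_P:=\sup w'<\infty$, and $w(\mathbb R)=(b_m,b_M)$ with $0<b_m<E<b_M<\infty$;
- (b) $\sigma$ is bounded, $\sigma'>0$, and $K_I:=K_P\sup\sigma'<\infty$;
- (c) $V>0$, $V'\le0$, $V(p)-pV'(p)>0$, and $V'$ has compact support.

Choose $0<V_m\le V\le V_M$. By construction,

$$u_m:=b_m/V_M<u<b_M/V_m=:u_M .$$

By (c), the derivative of $j=p/V(p)$ with respect to $p$ has a positive lower bound. Hence $V$ is a nonincreasing Lipschitz function of $j$. Let $\Lambda>0$ be a Lipschitz constant.

With $F(i,\phi):=E-Ri-w(i-\sigma(\phi))$, equation (1) becomes

$$L\frac{di}{dt}=F+\dot\phi. \tag{4}$$

For each $\phi$, the function $F$ is strictly decreasing in $i$ and changes sign. Its zero set is therefore a smooth curve $\Gamma=\{i=I(\phi)\}$, on which

$$I'=\frac{w'\sigma'}{R+w'}>0. \tag{5}$$

The function $I$ is bounded, because $RI=E-b$ if $R>0$ and $I=\sigma+w^{-1}(E)$ if $R=0$. Fix $I_M\ge\sup|I|$.

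**Assumption 3.** $2RI(\phi)<E$ for all $\phi$.

This places the current limit below the maximum-power current of the source. It holds, for example, if $2R(\sup\sigma+w^{-1}(E))<E$. On $\Gamma$ the power is $p=P(\phi):=(E-RI)I$, and $P'=(E-2RI)I'>0$. Thus

$$dj/d\phi>0\quad\text{along }\Gamma. \tag{6}$$

The *power flow equations* are

$$0=(\mathcal J-\mathcal R)\bar z+d+B\bar{\mathbf j},\qquad \bar{\mathbf v}=B^\top\bar z,\qquad \bar v_k=V_k(\bar p_k),\qquad \bar p_k=\bar v_k\bar j_k . \tag{7}$$

They involve only the network and the desired characteristics. A solution is *feasible* if $\bar p_k\in P_k(\mathbb R)$ for every $k$, that is, if each terminal can supply its power within its limits. By (3), (4) and (6), the closed-loop equilibria correspond one-to-one to the feasible solutions. Feasibility is therefore necessary for any stability statement.

**Remark 1 (Modes of operation).** Assumption 2(c) allows constant voltage and the usual linear droop, flattened at the ends of a voltage band. For $p>0$ the slope may be arbitrarily steep. For $p<0$ the condition only asks that the current increase with the power along the curve.

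## 3. Global stability with exact regulation

Define

$$a_M:=\sup|V'|+\frac{K_P}{b_m^2}\,\sup\,(V-pV').$$

The tuning conditions are

$$LK_I<K_P+R, \tag{8}$$

$$h_m:=\min\{1,\;1+\bar j a_M\}>0. \tag{9}$$

Condition (9) holds automatically when $\bar j\ge0$.

**Proposition 1 (Shifted passivity of a terminal).** *Let Assumptions 2 and 3 hold. Let $\bar p=P(\bar\phi)$, $\bar v=V(\bar p)$ and $\bar j=\bar p/\bar v$, and assume (8) and (9). Then there is a smooth, radially unbounded function $S(i,\phi)\ge0$, vanishing exactly at $(I(\bar\phi),\bar\phi)$, such that for every continuous input $v$ the system (1), (3) satisfies*

$$\dot S=-(v-\bar v)(j-\bar j)-\mathcal D,\qquad \mathcal D\ge\kappa F^2+\frac{(V(p)-\bar v)^2}{\Lambda}. \tag{10}$$

*Here $\kappa(i,\phi)$ is continuous and positive.*

**Proof.** *Step 1: characteristics.* By (4), the input $v$ moves the state along the lines on which $Li-\phi$ is constant. Let $\mathsf D:=\partial_i+L\partial_\phi$ be the derivative along these lines. Then

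$$\mathsf DF=-\theta,\qquad \theta:=R+w'(1-L\sigma').$$

We have $\theta\ge R+w'(1-LK_I/K_P)$. This is positive if $LK_I<K_P$. Otherwise it is at least $R+K_P-LK_I$, which is positive by (8). So $\theta>0$ everywhere, and (5) gives

$$LI'<1. \tag{11}$$

The function $F$ changes sign along each line. If $R>0$, it tends to $\mp\infty$ as $i\to\pm\infty$. If $R=0$, its limits are $E-b_M<0$ and $E-b_m>0$. Hence the line through $(i,\phi)$ meets $\Gamma$ at exactly one point $(i_0,\phi_0)$. This point depends smoothly on $(i,\phi)$ by the implicit function theorem.

For a function $g(i,\phi)$, write

$$\int_{i_0}^i g:=\int_{i_0}^i g\big(\iota,\;\phi+L(\iota-i)\big)\,d\iota .$$

In particular,

$$F=-\int_{i_0}^i\theta. \tag{12}$$

*Step 2: the storage function.* Put $h:=(j-\bar j)/u=i-\bar j/u$, and define

$$U(\phi):=\int_{\bar\phi}^{\phi}h\big(I(\psi),\psi\big)\,d\psi,\qquad S(i,\phi):=U(\phi_0)+L\int_{i_0}^i h .$$

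Let $s:=\partial_iS/L$. Since $(i_0,\phi_0)$ is constant on each line, $\mathsf DS=Lh$. Equivalently,

$$s+\partial_\phi S=h. \tag{13}$$

On $\Gamma$ we have $S=U$, and differentiating along $\Gamma$ gives $LI's+\partial_\phi S=h$. Comparing with (13) and using (11), we find that $s=0$ on $\Gamma$.

Differentiating (13) in $i$ gives $\mathsf Ds=\partial_ih=1+\bar ja$, where

$$a:=-\partial_i\,\frac{V(bi)}{b}=-V'+\frac{w'\,(V-pV')}{b^2}\in(0,a_M].$$

Therefore

$$s=\int_{i_0}^i(1+\bar ja),\qquad 1+\bar ja\ge h_m>0. \tag{14}$$

By (12) and (14), $s=-\kappa F$, where $\kappa$ is the ratio of the averages of $1+\bar ja$ and $\theta$ over the segment. This ratio is continuous and positive.

*Step 3: dissipation.* From (4), (13) and (3),

$$\dot S=s(F+\dot\phi)+\partial_\phi S\,\dot\phi=sF+h\dot\phi=sF+(j-\bar j)\big(V(p)-v\big).$$

This is the identity in (10), with

$$\mathcal D=-sF-\big(V(p)-\bar v\big)(j-\bar j). \tag{15}$$

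The bound on $\mathcal D$ follows because $V$ is a nonincreasing, $\Lambda$-Lipschitz function of $j$.

*Step 4: positivity.* By (6) and $0<u<u_M$, the function $U$ is positive for $\phi\ne\bar\phi$ and tends to infinity with $|\phi|$. The function $s$ has the sign of $-F$, which is the sign of $i-I(\phi)$. By (14), $|s|\ge h_m|i-i_0|\ge h_m(|i|-I_M)$. Integrating in $i$ from $\Gamma$ at fixed $\phi$ gives

$$S(i,\phi)\ge U(\phi)+\tfrac12Lh_m\max\{|i|-I_M,0\}^2,$$

and also $S>U$ off $\Gamma$. This proves positivity and radial unboundedness. ∎

The main result follows.

**Proposition 2 (Global stability of the network).** *Consider (1)–(3) under Assumptions 1–3. Suppose that (7) has a feasible solution and that every terminal satisfies (8) and (9). Then the corresponding equilibrium is GAS, and its Jacobian is Hurwitz. In particular, every solution satisfies, at every terminal,*

$$u(t)\in(u_m,u_M),\qquad v(t)j(t)\to\bar p,\qquad v(t)\to V(\bar p).$$

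**Proof.** Let $\tilde z=z-\bar z$ and $\mathcal W=\frac12\tilde z^\top M\tilde z+\sum_kS_k$. This function is smooth, positive definite and radially unbounded. The terminal powers in (2) and (10) cancel, so

$$\dot{\mathcal W}=-\tilde z^\top\mathcal R\tilde z-\sum_k\mathcal D_k\le0 .$$

The equilibrium is therefore stable and all solutions are bounded.

To apply LaSalle's principle, take a solution that is bounded on $\mathbb R$ and has $\dot{\mathcal W}\equiv0$. At each terminal, $F\equiv0$ and $V(p)\equiv\bar v$. Substituting $i=I(\phi)$ in (4) gives $(LI'-1)\dot\phi=0$, so $\dot\phi=0$ by (11). Thus $j$ is constant, and (3) gives $v=\bar v$. The network then satisfies

$$M\dot{\tilde z}=(\mathcal J-\mathcal R)\tilde z+B(\mathbf j-\bar{\mathbf j}),\qquad B^\top\tilde z\equiv0,$$

with constant forcing.

A solution of this equation that is bounded on $\mathbb R$ is a constant plus finitely many terms $\zeta e^{\lambda t}$ with distinct nonzero imaginary $\lambda$. Apply Assumption 1 to the constant term with $\eta=\mathbf j-\bar{\mathbf j}$, and to the other terms with $\eta=0$. This gives $\tilde z=0$ and $\mathbf j=\bar{\mathbf j}$. By (6), every terminal is at its equilibrium. Hence the equilibrium is GAS.

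Now let $\xi$ be an eigenvector of the Jacobian whose eigenvalue has $\operatorname{Re}\lambda\ge0$. Let $\mathcal H\ge0$ be the Hessian of $\mathcal W$ at the equilibrium. The second-order terms of the dissipation inequality give, for some $c>0$,

$$(\operatorname{Re}\lambda)\,\xi^*\mathcal H\xi\le-c\sum_k\big(|\delta F_k|^2+|\delta V_k|^2\big),$$

where the variations are evaluated on $\xi$. So $\delta F=\delta V=0$ at each terminal.

Then $\delta i=I'\delta\phi$, and (4) and (11) give $\lambda\,\delta\phi=0$. Since $\lambda\,\delta\phi=\bar u(\delta V-\delta v)$, we obtain $\delta v=0$. Assumption 1, extended to $\operatorname{Re}\lambda\ge0$, gives $\delta z=0$ and $\delta\mathbf j=0$. By (6), $\delta\phi=\delta i=0$. Thus $\xi=0$, a contradiction. ∎

**Remark 2 (Robustness and scalability).** The unknown quantities $E$, $R$ and $\bar j$ appear in $S$ but not in the controller. Condition (8) can be met from an upper bound on $L$, and (9) from a bound on the absorbed current. Terminals, lines and loads can be changed without retuning, provided Assumption 1, feasibility and that current bound are preserved.

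**Remark 3 (Type of convergence).** GAS and a Hurwitz Jacobian imply exponential convergence at a fixed rate, with a constant that is uniform on each compact set of initial states. We do not claim a constant that is uniform on the whole state space, since the integrator may wind up during a transient. Also, $\sigma$ limits the current reference and not the transient current.

## 4. Sharpness & performance limits

For a controlled terminal, define the output admittance $Y$ by the linearized relation $\delta j=-Y(\lambda)\,\delta v$.

**Proposition 3 (The gain condition is sharp).** *Let Assumptions 2 and 3 hold with $V\equiv v_\star$. Take an operating point with $\bar i\ge0$ at which $w'$ and $\sigma'$ attain their suprema. For any $C>0$, the following are equivalent.*

1. *The Jacobian is Hurwitz for the load $C\dot v=j-\bar j$.*
2. *Inequality (8) holds.*
3. *The equilibrium is GAS, with a Hurwitz Jacobian, in every network that has this operating point, satisfies Assumption 1, and whose other terminals satisfy the hypotheses of Proposition 2.*

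*If $LK_I>K_P+R$, the equilibrium in item 1 is unstable.*

**Proof.** Let $k_P=w'$ and $k_I=w'\sigma'$ at the operating point. The linearization is

$$\lambda\,\delta\phi=-\bar u\,\delta v,\qquad \delta b=k_P\delta i-k_I\delta\phi,\qquad (L\lambda+R)\,\delta i=\lambda\,\delta\phi-\delta b,$$

with $v_\star\delta j=\bar b\,\delta i+\bar i\,\delta b$ and $\bar b=E-R\bar i$. Solving these equations,

$$Y(\lambda)=\frac{\bar u}{v_\star}\,\frac{\alpha_1\lambda+\alpha_0}{\lambda(L\lambda+R+k_P)},\qquad \alpha_1=\bar b+\bar i(k_P-Lk_I),\quad \alpha_0=k_I(E-2R\bar i)>0. \tag{16}$$

The characteristic polynomial in item 1 is

$$C\lambda^2(L\lambda+R+k_P)+\frac{\bar u}{v_\star}(\alpha_1\lambda+\alpha_0).$$

By the Routh–Hurwitz test, it is Hurwitz exactly when

$$(R+k_P)\alpha_1-L\alpha_0=(\bar b+k_P\bar i)(k_P+R-Lk_I) \tag{17}$$

is positive. It has roots in the open right half-plane when (17) is negative. Here $k_P=K_P$, $k_I=K_I$, and the first factor is positive. This proves the equivalence of items 1 and 2, and the instability claim.

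Item 2 implies item 3 by Proposition 2. Item 3 implies item 1 because a single capacitor satisfies Assumption 1. ∎

**Remark 4 (Absorbing terminals).** A bound such as (9) cannot be omitted. If $\bar j<0$ and (8) holds, (17) gives instability when $|\bar j|k_Pv_\star>\bar b^2$. For $V\equiv v_\star$, condition (9) reads $|\bar j|K_Pv_\star<b_m^2$. It is the same threshold, with the worst-case slope and bridge voltage.

We next compare (3) with arbitrary controllers. Put

$$\Theta:=\lim_{\lambda\to0}\lambda Y(\lambda).$$

Consider a stable linearized loop with $\Theta>0$ whose load has finite dc admittance. A unit step of load current gives $\int_0^\infty(\bar v-v)\,dt=1/\Theta$. So $1/\Theta$ is the usual integrated-error index.

**Proposition 4 (A limit for all controllers).** *Close (1) with any smooth finite-dimensional controller $\dot x_c=f_c(x_c,i,v)$, $u=g_c(x_c,i,v)$. Take an equilibrium with $\bar v>0$, $\bar i>0$ and $2R\bar i<E$. Consider all loads formed by a capacitor, a series $RL$ branch and a current source in parallel, with the source chosen to maintain this equilibrium. If none of them gives the Jacobian an eigenvalue with positive real part, then*

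$$\Theta\le\Theta_{\max}:=\frac{\bar u\,(E-2R\bar i)}{L\bar v}.$$

*In the setting of Proposition 3, the controller (3) has*

$$\Theta=\frac{LK_I}{K_P+R}\,\Theta_{\max}.$$

*It therefore attains every value in $(0,\Theta_{\max})$ while satisfying (8).*

**Proof.** The load admittance is $Y_N(\lambda)=C\lambda+1/(L_1\lambda+R_1)$, with arbitrary $C,L_1,R_1>0$. As $C\to\infty$, the closed-loop Jacobian tends to a block triangular matrix. One diagonal block is the Jacobian of the terminal at fixed $v$, which therefore has no eigenvalue with positive real part. Hence $Y$, and the transfer function $H$ from $\delta v$ to $\delta i$, are analytic on $\operatorname{Re}\lambda>0$.

Whatever the controller, (1) gives the power balance $vj=Ei-Ri^2-Li\,di/dt$. Its linearization is

$$\bar j-\bar vY(\lambda)=(E-2R\bar i-L\bar i\lambda)\,H(\lambda).$$

Consequently

$$Y(\lambda_0)=\bar j/\bar v>0\quad\text{at}\quad\lambda_0:=\frac{E-2R\bar i}{L\bar i}>0. \tag{18}$$

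Fix $\lambda$ with $\operatorname{Re}\lambda>0$. As the load varies, $Y_N(\lambda)$ takes every positive value and every nonzero value whose argument is smaller than $|\arg\lambda|$ in modulus. None of these values equals $-Y(\lambda)$, for then $\lambda$ would be a closed-loop eigenvalue.

So $Y$ omits the negative real axis. By (18) and the open mapping theorem it also omits zero. Thus $\arg Y$ is a bounded harmonic function with $|\arg Y|\le\pi-|\arg\lambda|$. The maximum principle for bounded harmonic functions, with exceptional boundary points $0$ and $\infty$, gives $|\arg Y|\le\pi/2$. That is, $Y$ is positive real.

A pole of a rational positive real function at the origin is simple, and removing it leaves a function with nonnegative real part on the right half-plane [19]. Hence $Y(\lambda_0)\ge\Theta/\lambda_0$. With (18) and $\bar j=\bar u\bar i$, this is the stated bound. The value of $\Theta$ for (3) follows from (16). ∎

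**Remark 5 (Cost of the certificate).** For this index, global stability under saturation costs nothing beyond local stability with all passive loads. Damping is a separate matter, and it calls for a margin in (8). For a lossless, unloaded converter with capacitor $C$, put $\omega_0=\bar u/\sqrt{LC}$. The gains $K_P=\sqrt3\,\omega_0L$ and $LK_I=K_P/9$ place all three poles at $-\omega_0/\sqrt3$. The decay rate thus does not vanish with the losses.

## 5. The classical cascade

Take $V\equiv v_\star$ and remove the factor $u$ from the integrator. The result is the classical cascade of an integral voltage loop and a proportional current loop:

$$u=\frac{w(i-\sigma(\phi))}{v_\star},\qquad \dot\phi=v_\star-v. \tag{19}$$

The curve $\Gamma$ and the equilibria are unchanged.

**Proposition 5 (Small-signal stability implies global stability).** *Let Assumptions 2 and 3 hold, and suppose that $I(\phi)\ge0$ for all $\phi$. For a terminal controlled by (19) and any $C>0$, the following are equivalent.*

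1. *For every feasible $\bar j$, the Jacobian with the load $C\dot v=j-\bar j$ is Hurwitz.*
2. *$LI'<u$ at every point of $\Gamma$.*
3. *The conclusion of Proposition 2 holds in every network that contains this terminal, satisfies Assumption 1 and has a feasible power flow. The other terminals may satisfy either the hypotheses of Proposition 2, or the present hypotheses and item 2.*

*Item 2 holds if $LK_I<(K_P+R)(E-R\sup I)/v_\star$.*

**Proof.** After rescaling $\delta\phi$, the linearization is the one in Proposition 3 with $k_P=w'$ and $k_I=w'\sigma'/\bar u$. By (17) and (5), items 1 and 2 are equivalent. Item 3 implies item 1. The sufficient condition follows from (5), because $I'\le K_I/(K_P+R)$ and $u=(E-RI)/v_\star$ on $\Gamma$.

Assume item 2. Now $L\,di/dt=F+u\dot\phi$, so we use the vector field $\mathsf D:=u\partial_i+L\partial_\phi$. Its integral curves solve $L\,di/d\phi=u\in(u_m,u_M)$ and exist for all $\phi$. Along each curve, $i-I(\phi)$ runs from $-\infty$ to $+\infty$. By item 2, its derivative is positive at every zero. So each curve crosses $\Gamma$ exactly once, transversally, at a point $(i_0,\phi_0)$ that depends smoothly on $(i,\phi)$.

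Let $U(\phi)$ be the integral of $j-\bar j$ along $\Gamma$ from $\bar\phi$ to $\phi$. Set

$$S:=\tfrac12L(i^2-i_0^2)-\bar j(\phi-\phi_0)+U(\phi_0),\qquad s:=\partial_iS/L .$$

Then $\mathsf DS=L(j-\bar j)$, that is,

$$us+\partial_\phi S=j-\bar j. \tag{20}$$

On $\Gamma$ we have $S=U$, so $LI's+\partial_\phi S=j-\bar j$ there. Item 2 and (20) give $s=0$ on $\Gamma$.

Put $r:=i-s$. Differentiating (20) in $i$, and using $\mathsf Di=u$, gives

$$\mathsf Ds=u+r\,\partial_iu,\qquad \mathsf Dr=-r\,\partial_iu .$$

At the crossing point $r=i_0\ge0$, so the second equation gives $r\ge0$ everywhere. Since $\partial_iu>0$, the first gives $\mathsf Ds\ge\mathsf Di>0$. Hence $|s|\ge|i-i_0|$, and $s$ has the sign of $i-i_0$, which is the sign of $-F$.

Both $s$ and $F$ vanish exactly on $\Gamma$ and have nonzero differentials there. So $s=-\kappa F$ with $\kappa$ continuous and positive. By (20),

$$\dot S=sF-(v-v_\star)(j-\bar j).$$

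Step 4 of Proposition 1 applies with $h_m=1$, so $S$ has all the properties stated in that proposition. The proof of Proposition 2 then applies with $LI'<u$ in place of (11). ∎

## 6. Multiterminal grids of voltage source converters

A two-level VSC connected to a stiff ac grid is described in the $dq$ frame by

$$L\frac{di_d}{dt}=E-Ri_d+Xi_q-u_dv,\qquad L\frac{di_q}{dt}=-Ri_q-Xi_d-u_qv,\qquad j=u_di_d+u_qi_q, \tag{21}$$

where $X>0$ is the reactance. This is the model of [1] with the signs of $i_d$ and $u_q$ reversed.

On the direct axis we apply (3), with $(i,u)=(i_d,u_d)$. On the quadrature axis we use a saturated proportional loop with decoupling:

$$u_q=\operatorname{sat}_\mu(K_Qi_q)-\frac{X\hat\imath}{V(p)},\qquad \hat\imath:=\operatorname{sat}_{I_M}(i_d). \tag{22}$$

Thus $|u_q|\le\mu+XI_M/V_m$. Each feasible solution of (7) gives an equilibrium with $\bar i_q=0$.

Assume $LK_I<K_P$ and (9). With $i_0$ as in the proof of Proposition 1, define

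$$\epsilon:=1-\frac{LK_I}{K_P},\qquad \beta:=\frac1\epsilon\Big(\frac1{u_m}-\frac1{u_M}\Big),\qquad k_0:=\inf\big\{w'(i-\sigma(\phi)):\ |i-i_0(i,\phi)|\le I_M\big\}.$$

The argument of $w'$ in this infimum is bounded, so $k_0>0$. Finally put

$$\rho:=\frac{\big(2+|\bar j|\max\{a_M,\beta/I_M\}\big)^2}{\epsilon h_mk_0}+\frac{\Lambda I_M^2}{V_m^2}.$$

These constants depend only on the terminal and its operating point. They are finite also when $R=0$.

**Proposition 6 (Global stability with VSC terminals).** *In Proposition 2, replace any number of terminals by VSCs (21) controlled by (3) and (22). Suppose that each of these satisfies Assumptions 2 and 3, $LK_I<K_P$, (9), and*

$$\mu\bar v>X\Big[I_M\Big(1+\frac{\bar v}{V_m}\Big)+|\bar j|\beta\Big],\qquad 4\bar vK_Q>\rho X^2. \tag{23}$$

*Then the equilibrium is GAS and its Jacobian is Hurwitz. In particular, every dc voltage converges to its value on the prescribed characteristic, and every $i_q$ converges to zero.*

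**Proof.** Take $S$, $s$, $a$, $\mathsf D$ and $\mathcal D$ from the proof of Proposition 1, as functions of $(i_d,\phi)$. In these functions $u_di_d$ takes the place of $j$.

Equation (4) now has the extra term $Xi_q$, which adds $Xsi_q$ to $\dot S$. Let $S_2:=S+\frac12Li_q^2$ and $r:=i_d-s$. From (21) and (22),

$$\dot S_2=-(v-\bar v)(j-\bar j)-\mathcal D-Ri_q^2-\bar v\,i_q\operatorname{sat}_\mu(K_Qi_q)-X\Delta\,i_q, \tag{24}$$

where $j$ is the full dc current and

$$\Delta:=r-\frac{\bar v\,\hat\imath}{V}=(r-\hat\imath)+\frac{\hat\imath\,(V-\bar v)}{V}.$$

We bound $\Delta$ in two ways.

By (14), $r=i_0-\bar jA$, where $A:=\int_{i_0}^{i_d}a$. Along the lines of integration,

$$\mathsf D\Big(-\frac1{u_d}\Big)=-V'+(1-L\sigma')\,\frac{w'(V-pV')}{b^2}\ge\epsilon a .$$

Since $u_m<u_d<u_M$, it follows that $|A|\le\beta$. Therefore

$$|\Delta|\le\Delta_M:=I_M(1+\bar v/V_m)+|\bar j|\beta. \tag{25}$$

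Next let $\tau:=\min\{|i_d-i_0|,I_M\}$. Since $|i_0|\le I_M$, we have $|\hat\imath-i_0|\le2\tau$. Since $|A|\le\min\{a_M|i_d-i_0|,\beta\}$, we have $|A|\le\max\{a_M,\beta/I_M\}\,\tau$. Hence

$$|\Delta|\le\big(2+|\bar j|\max\{a_M,\beta/I_M\}\big)\tau+\frac{I_M}{V_m}|V-\bar v| .$$

By (14), $|s|\ge h_m\tau$. By (12) and $\theta\ge\epsilon w'$, $|F|\ge\epsilon k_0\tau$. So (15) gives

$$\mathcal D\ge\epsilon h_mk_0\tau^2+(V-\bar v)^2/\Lambda,$$

and the Cauchy–Schwarz inequality yields

$$\Delta^2\le\rho\,\mathcal D. \tag{26}$$

If $|K_Qi_q|\ge\mu$, then by (25) the last two terms of (24) sum to at most $-(\mu\bar v-X\Delta_M)|i_q|$. The bracket is positive by (23).

If $|K_Qi_q|<\mu$, then by (26) the terms of (24) after the first sum to at most

$$-\mathcal D+X\sqrt{\rho\mathcal D}\,|i_q|-\bar vK_Qi_q^2 .$$

By (23), this is a negative definite quadratic form in $(\sqrt{\mathcal D},|i_q|)$.

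Combining the two cases, there is a constant $c>0$ such that

$$\dot S_2\le-(v-\bar v)(j-\bar j)-c\,\big(\mathcal D+i_q\operatorname{sat}_\mu(K_Qi_q)\big).$$

Use $S_2$ in place of $S$ in the proof of Proposition 2. The vector field is locally Lipschitz. It is smooth near the equilibrium, because $I$ is strictly increasing and hence $|\bar i_d|<I_M$. The extra dissipation forces $i_q\equiv0$ in the invariance argument and $\delta i_q=0$ in the eigenvector argument. In both cases the direct axis and the dc current then obey (1) or its linearization, and the rest of that proof is unchanged. ∎

## 7. Applications

The numbers below come from evaluating the preceding formulas on the data of [1]. They are not simulation results.

### 7.1 Dc/dc boost converter

The data are $E=278$ V, $L=1.12$ mH, $R=10$ mΩ, $C=6.8$ mF and $v_\star=380$ V. The nominal load consists of a total conductance $G=50$ mS and a 20 A sink.

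Choose $w$ with range $(38,342)$ V, so that the duty ratio stays in $(0.1,0.9)$. Let $w(0)=278$ V, and let $\sigma$ have range $(-200,200)$ A. Take $K_P=0.5$ Ω and $K_I=75$ Ω/s, with the maximal slopes attained around the nominal point. Then

$$LK_I=0.084\ \Omega<0.51\ \Omega=K_P+R .$$

By Proposition 2, the voltage returns exactly to 380 V from every state, for every feasible load of this type with $\bar j\ge0$. This includes the doubling of the sink current for which, in [1], the PID-PBC equilibrium leaves the admissible input range.

At the nominal load, $\bar i\approx53.4$ A. By (16), the characteristic polynomial is approximately

$$\lambda^3+462.7\,\lambda^2+7.896\times10^4\,\lambda+5.240\times10^6 .$$

Its slowest mode decays at about $133\ \mathrm s^{-1}$.

For comparison, the passive output of [1] has a transfer function with two nonreal poles and one zero, located at

$$-\frac{R\bar i^2+Gv_\star^2}{L\bar i^2+Cv_\star^2}\approx-7.4\ \mathrm s^{-1}.$$

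The characteristic polynomial of a PID-PBC without leakage changes sign between this zero and the origin. It therefore has a pole slower than $7.4\ \mathrm s^{-1}$ for every choice of gains.

### 7.2 HVDC grid of voltage source converters

The data are $E=310.27$ kV, $L=78.2$ mH, $R=0.65$ Ω and $X\approx24.6$ Ω. The modulation indices are limited to $[-2/3,2/3]$. We make the following choices.

- $V$ takes values in $[736,814]$ kV, has $|V'|\le0.05$ kV/MW, and has $V'=0$ for $|p|\ge1$ GW.
- $w$ has range $(200,480)$ kV, $w(0)=E$, and slope $K_P=20$ Ω on $[-3.2,3.2]$ kA.
- $\sigma$ has range $(-3,3)$ kA, $LK_I=K_P/9$, and $I_M=3$ kA.
- $\mu=0.5$ and $K_Q=2.5\times10^{-4}\ \mathrm A^{-1}$.

The largest power used in [1] corresponds to $|\bar i_d|\approx2.58$ kA. This is feasible in either direction and gives $|\bar j|\le1.1$ kA. Over this range,

$$h_m\ge0.46,\qquad \beta\le2.86,\qquad k_0=20\ \Omega,\qquad \rho\le1.15\ \Omega^{-1},$$

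where we took $\Lambda=50$ Ω.

In the first inequality of (23), the left side is at least 368 kV and the right side is at most 234 kV. For the second, $\bar vK_Q\ge184$ Ω and $\rho X^2/4\le175$ Ω. Moreover, $0.24<u_d<0.66$ and $|u_q|<0.61$.

Proposition 6 therefore applies to any number of these terminals, in voltage or droop mode, joined by any graph of $RL$ cables. The only remaining requirement is that the power flow have a solution in the stated range. The voltage-controlled terminal, which [1] models as an ideal source, appears here with its bilinear dynamics and both saturations.

## 8. Conclusions

In the networks considered, exact voltage or droop control of boost converters and VSCs is compatible with global stability, saturation and decentralized tuning. For a voltage-regulating boost converter that delivers power, the large-signal gain condition coincides with the small-signal one. No smooth finite-dimensional controller that is stable with all passive loads can improve on the limit of its integrated error.

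Several cases remain open. These include constant-power loads, nonzero reactive current references and weak ac grids. Cascades with a proportional voltage gain, a second integrator or anti-windup logic are also outside the present analysis.
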